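# A Short Proof of the Mean Delay Bound for Dynamic Watermarking in Finite Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Song and Gupta bounded the mean delay of a CUSUM-type detector for attacks on the feedback channel of a finite Markov decision process. We give a short, self-contained proof of their bound that uses no concentration inequality. The law of large numbers shows that one sufficiently long window raises the alarm with probability close to one, and the Markov property gives a geometric tail for the number of windows needed. The bound is asymptotic and uniform in the attack time. It holds whenever the post-attack chain has a single recurrent class and the test statistic has a positive growth rate. We also show that the original hypotheses, Doeblin's condition before the attack and a support condition, force a single recurrent class.

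## I. Introduction

A controller that receives its measurements over a network can be misled by an adversary who rewrites them. Dynamic watermarking counters this threat by placing private randomness in the control actions and testing whether the reported states respond correctly [2], [3]. Tang, Song and Gupta [1] developed this defense for finite Markov decision processes (MDPs). Their main result, Theorem 3 of [1], states that the estimated transition probabilities converge after an attack. It also bounds the mean detection delay, under a Doeblin condition and a support condition, by

$$
\max\Big\{M,\frac{c+\alpha}{I(Q,R)}\Big\}(1+o(1)). \tag{1}
$$

Here $c$ is the alarm threshold, $M$ is the minimum window length, $I(Q,R)$ is an average relative entropy, and $\alpha\ge0$ does not depend on $c$ or $M$. This paper gives a simpler proof of that theorem.

### A. Related Work

The proof in [1] follows the method of Xian, Han and Yu [4]. It transfers Doeblin's condition, with explicit constants, to an extended chain and then to consecutive pairs of that chain. It next bounds the test statistic below by an additive functional and applies the Hoeffding inequality of Glynn and Ormoneit [5]. The summation of the resulting tail bounds is left to [4]. Later work on general state spaces also uses concentration for the pair chain [6], [7].

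The idea of bounding a CUSUM delay by repeated trials on consecutive windows is classical, and we take it from Lai [8]. Zhang, Sun, Herrera and Zou [9] apply it to a kernel statistic in Markov and hidden Markov models, together with quantitative mixing estimates. These two papers are the closest to ours in method. For directly observed chains, Sethi et al. [10] study a sequential test based on empirical relative entropy. Saha and Ramdas [11] use transition frequencies and continuity to obtain a high-probability delay bound for a two-state chain. The excursion argument in Appendix B is the textbook proof of the ergodic theorem [12, Section 1.10].

### B. Contribution of the Paper

We apply the window argument directly to the nonlinear statistic of [1]. After normalization, this statistic is a continuous function of the transition frequencies, so it converges. There are finitely many starting states, so convergence in probability is automatically uniform over them. The window argument needs nothing more.

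This removes the transfer of Doeblin constants, the pair chain, the comparison with an additive functional, Hoeffding's inequality and the summation of its tails. We use no lemma of [1]. The only outside tools are the strong law for i.i.d. variables and basic properties of finite Markov chains.

The proof also settles two points about the statement. First, Theorem 3 of [1] assumes Doeblin's condition before the attack, whereas its proof uses the condition after the attack. We cover both versions. Second, the limit of the estimator must in general be allowed to be random, as an example in Section III shows. Under the hypotheses of the delay bound, every row that contributes to $I(Q,R)$ is nonrandom.

### C. Outline

Section II describes the system and the attack. Section III defines the detector and states the theorem, and Section IV concludes. Appendix A proves the theorem. Appendix B proves the standard lemma on transition frequencies that it uses.

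### D. Notations

The letters $i$, $l$ and $j$ denote a state, an observation and an action, and primes mark the following time step. We write $\mathbb P_\tau$ and $\mathbb E_\tau$ when the attack time is $\tau$. We set $0\log0=0$.

## II. Problem Formulation

The state space $\mathcal X$ and the action space $\mathcal A$ are finite. At each time $t\ge0$, the controller receives an observation $Y_t\in\mathcal X$ of the state $X_t$. It draws $A_t\sim\gamma_{Y_t,\cdot}$, where $\gamma$ is a stationary policy that includes any watermark. The system then moves to $X_{t+1}\sim R_{(X_t,A_t),\cdot}$. All draws use fresh randomness.

### A. The Attack Model

Before the attack, $Y_t=X_t$. For $t\ge\tau$, the adversary reports $Y_{t+1}\sim\phi_{(X_t,X_{t+1}),\cdot}$, where $\phi$ is a fixed kernel. Hence, from time $\tau$ on and given the whole past, $Z_t=(X_t,Y_t,A_t)$ evolves as a Markov chain on $\mathcal Z=\mathcal X\times\mathcal X\times\mathcal A$ with transition matrix

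$$
K\big((i,l,j),(i',l',j')\big)=R_{(i,j),i'}\,\phi_{(i,i'),l'}\,\gamma_{l',j'}. \tag{2}
$$

We write $\mathbb P^z$ for the law of the chain with matrix $K$ started from $Z_0=z$.

### B. Pre- and Post-attack Dynamics

The right side of (2) does not depend on $l$. Thus $(X_t,A_t)$ is a Markov chain after the attack as well as before it. Its pre- and post-attack transition matrices are

$$
P^{\gamma}_{(i,j),(i',j')}=R_{(i,j),i'}\,\gamma_{i',j'},\qquad
P^{\gamma,\phi}_{(i,j),(i',j')}=R_{(i,j),i'}\sum_{l'}\phi_{(i,i'),l'}\,\gamma_{l',j'}. \tag{3}
$$

A transition matrix $P$ satisfies *Doeblin's condition* if there are an integer $m\ge1$, a number $\lambda>0$ and a probability measure $\psi$ such that $P^m(x,\cdot)\ge\lambda\psi$ for every $x$. Assumption 2 of [1] requires this of $P^\gamma$ for every stationary Markov policy. We need it only for the policy in use.

## III. Change Detection and Mean Delay

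For a window from time $k$ to time $n$, define

$$
n^{k:n}_{l'|l,j}=\#\{t:\ k\le t<n,\ (Y_t,A_t,Y_{t+1})=(l,j,l')\},
$$

$$
n^{k:n}_{l,j}=\sum_{l'}n^{k:n}_{l'|l,j},\qquad
\hat q^{k:n}_{l'|l,j}=\frac{n^{k:n}_{l'|l,j}}{n^{k:n}_{l,j}}.
$$

As in [1], the estimate is zero when $n^{k:n}_{l,j}=0$. With $\Omega=\{(l,j,l'):R_{(l,j),l'}>0\}$, the test statistic is

$$
S_{k:n}=\sum_{(l,j,l')\in\Omega}n^{k:n}_{l,j}\,\hat q^{k:n}_{l'|l,j}\log\frac{\hat q^{k:n}_{l'|l,j}}{R_{(l,j),l'}}. \tag{4}
$$

For a threshold $c>0$ and an integer $M\ge1$, the alarm time is

$$
T=T(c,M)=\inf\Big\{n>M:\ \max_{0\le k\le n-M}S_{k:n}>c\Big\}.
$$

The mean delay is $\mathrm{MD}_\tau=\mathbb E_\tau[T-\tau\mid T>\tau]$, defined for each finite $\tau$ with $\mathbb P_\tau(T>\tau)>0$. The conventions for the endpoint of a window and for transitions outside $\Omega$ do not affect the result; see the remark in Appendix A.

### A. Performance Bound on Delay

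**Theorem 1.** *Fix $R$, $\gamma$ and $\phi$ as in Section II.*

*(a) For each finite $\tau$ and each $k$, there is a possibly random matrix $Q$ such that $\hat q^{k:n}_{l'|l,j}\to Q_{(l,j),l'}$ almost surely as $n\to\infty$.*

*(b) Suppose that $P^\gamma$ satisfies Doeblin's condition and that, for some $\tau$ and $k$, almost surely*

$$
Q_{(l,j),l'}=0\iff R_{(l,j),l'}=0\qquad\text{for all }l,j,l'. \tag{5}
$$

*Then $K$ has a single recurrent class. The same conclusion holds, without (5), if $P^{\gamma,\phi}$ satisfies Doeblin's condition.*

*(c) Suppose that $K$ has a single recurrent class. Let $\pi$ be its stationary distribution and put $\pi^{Y,A}_{l,j}=\sum_i\pi(i,l,j)$. Whenever $\pi^{Y,A}_{l,j}>0$,*

$$
Q_{(l,j),l'}=\frac1{\pi^{Y,A}_{l,j}}\sum_{i,i'}\pi(i,l,j)\,R_{(i,j),i'}\,\phi_{(i,i'),l'}. \tag{6}
$$

*In particular,*

$$
I=I(Q,R)=\sum_{(l,j,l')\in\Omega}\pi^{Y,A}_{l,j}\,Q_{(l,j),l'}\log\frac{Q_{(l,j),l'}}{R_{(l,j),l'}}
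$$

*is a constant. If $I>0$, then as $\max\{M,c/I\}\to\infty$,*

$$
\sup_\tau\mathrm{MD}_\tau\le\max\Big\{M,\frac cI\Big\}(1+o(1)). \tag{7}
$$

**Proof:** See Appendix A. ∎

Theorem 1 contains Theorem 3 of [1]. Part (a) gives the convergence assertion, and (6) is the formula for the limit found there. Under the hypotheses of that theorem, part (b) shows that part (c) applies. By (5), $I$ is an average of relative entropies, so $I\ge0$. If $I=0$, the bound (1) is infinite. If $I>0$, then (7) implies (1) for every $\alpha\ge0$. The particular value of $\alpha$ plays no role, since it is absorbed by the factor $1+o(1)$. No relation between the growth of $c$ and that of $M$ is required.

### B. An Example with a Random Limit

The words "possibly random" in part (a) cannot be dropped, even under Assumption 2 of [1]. Let $\mathcal X=\mathcal A=\{1,2\}$. From state 1, action $j$ leads to state $j$. From state 2, the next state is uniform. Under any stationary Markov policy, some state has probability at least $1/2$ in both rows of the state transition matrix. Thus $P^\gamma$ satisfies Doeblin's condition with $m=2$ and $\lambda=1/2$.

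Take $A_t=Y_t$, $\tau=0$, and $X_0=Y_0$ uniform. Let the adversary report 1 after a transition $1\to1$ and report 2 otherwise. Then $Y_t=X_0$ for all $t$, because action 1 keeps the system in state 1 and action 2 rules out the transition $1\to1$. Hence $\hat q^{0:n}_{1|1,1}$ is the indicator of $\{X_0=1\}$ for every $n\ge1$.

## IV. Conclusion

The mean delay bound of [1] follows from the convergence of transition frequencies and a geometric series. The argument requires a single post-attack recurrent class and $I>0$, and it treats all attack times at once. Like the original statement, (7) specifies no rate for the $o(1)$ term. Concentration inequalities remain useful when explicit estimates at a given threshold are wanted.

## Appendix A: Proof of Theorem 1

We use the following form of the ergodic theorem for finite chains. Let $C_n(u,v)$ count the times $0\le t<n$ with $(Z_t,Z_{t+1})=(u,v)$.

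**Lemma 2.** *For each $z\in\mathcal Z$, the following hold $\mathbb P^z$-almost surely. All frequencies $C_n(u,v)/n$ converge, and a state whose limiting frequency is zero is visited only finitely often. If $K$ has a single recurrent class, then its stationary distribution $\pi$ is unique and $C_n(u,v)/n\to\pi(u)K(u,v)$.*

**Proof:** See Appendix B. ∎

**Proof of (a).** Apply Lemma 2 to the chain from time $\tau$ on. Up to a bounded error, $n^{k:n}_{l'|l,j}$ is a sum of transition counts of this chain, so $n^{k:n}_{l'|l,j}/n$ converges. If $n^{k:n}_{l,j}/n$ has a positive limit, then the ratio $\hat q^{k:n}_{l'|l,j}$ converges. Otherwise each state $(i,l,j)$ is visited finitely often, and $\hat q^{k:n}_{l'|l,j}$ is eventually constant. ∎

**Proof of (b).** If either matrix in (3) satisfies Doeblin's condition, then under that matrix any pair $(i^*,j^*)$ of positive $\psi$-measure is reachable from every pair. We need this reachability under $P^{\gamma,\phi}$, which the second hypothesis gives directly.

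Under the first hypothesis, every entry of $\gamma$ is positive. Indeed, if $\gamma_{l,j}=0$, then $(Y_t,A_t)$ never equals $(l,j)$, so row $(l,j)$ of $Q$ is zero. This contradicts (5), because the same row of $R$ sums to one. Both entries in (3) are therefore positive exactly when $R_{(i,j),i'}>0$, and reachability passes from $P^\gamma$ to $P^{\gamma,\phi}$.

Now choose $w\in\mathcal Z$ with $K((i^*,l,j^*),w)>0$. By (2), the same $w$ works for every $l$. Thus $w$ is reachable from every state of $\mathcal Z$, and so it lies in every recurrent class. ∎

**Proof of (c).** By Lemma 2 and (2),

$$
\frac{n^{k:n}_{l'|l,j}}n\to\sum_{i,i'}\pi(i,l,j)\,R_{(i,j),i'}\,\phi_{(i,i'),l'},\qquad
\frac{n^{k:n}_{l,j}}n\to\pi^{Y,A}_{l,j},
$$

whatever the state at the start of the attack. This gives (6). For $a>0$, the function $x\mapsto x\log(x/a)$ is continuous and bounded on $[0,1]$. We may therefore divide (4) by $n$ and pass to the limit term by term, with the terms having $\pi^{Y,A}_{l,j}=0$ tending to zero. Hence

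$$
S_{0:n}/n\to I\qquad\mathbb P^z\text{-almost surely, for every }z\in\mathcal Z.
$$

Fix $\varepsilon>0$. Since $I>0$ and $\mathcal Z$ is finite,

$$
p_n:=\max_{z\in\mathcal Z}\ \mathbb P^z\Big(S_{0:n}\le\frac{nI}{1+\varepsilon}\Big)\to0. \tag{8}
$$

Put $b=\max\{M,c/I\}$ and $N=\lceil(1+\varepsilon)b\rceil$. Then $N>M$ and $c\le NI/(1+\varepsilon)$. Take $b$ large enough that $p_N<1$.

Let $s\ge\tau$. At time $s+N$, the detector examines the window that starts at $s$. Thus $T>s+N$ requires both $T>s$ and $S_{s:s+N}\le c$. The first event is determined by $Z_0,\dots,Z_s$. Given these variables, the second has probability at most $p_N$, by the Markov property. Therefore

$$
\mathbb P_\tau(T>s+N)\le p_N\,\mathbb P_\tau(T>s).
$$

Iterating this inequality gives, whenever $\mathbb P_\tau(T>s)>0$,

$$
\mathbb E_\tau[T-s\mid T>s]\le N\sum_{r\ge0}\mathbb P_\tau(T>s+rN\mid T>s)\le\frac N{1-p_N}. \tag{9}
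$$

Take $s=\tau$. The right side does not depend on $\tau$, and by (8) its ratio to $b$ tends to $1+\varepsilon$ as $b\to\infty$. Since $\varepsilon$ was arbitrary, (7) follows. ∎

**Remark (conventions).** The counts displayed in [1] also include the time $t=n$. That convention replaces $T(c,M)$ by $T(c,M+1)-1$, and (9) with $s=\tau+1$ again yields (7). One may also set $S_{k:n}=+\infty$ when the window contains a transition outside $\Omega$. This can only decrease $p_n$, so (8) and (9) still hold.

## Appendix B: Proof of Lemma 2

A finite chain almost surely reaches a recurrent state. It is therefore enough to fix a recurrent state $w$ and work on the event that $w$ is reached. Let $\sigma_0<\sigma_1<\cdots$ be the times of the visits to $w$.

By the strong Markov property, the excursions between these visits are i.i.d., with a law that does not depend on the initial state. Their mean length $d$ is finite. Indeed, from every state in the class of $w$, the probability of hitting $w$ within the next $|\mathcal Z|$ steps is at least a fixed positive number.

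Let $e(u,v)\le d$ be the mean number of transitions $u\to v$ in one excursion. The strong law of large numbers gives

$$
\sigma_r/r\to d,\qquad C_{\sigma_r}(u,v)/r\to e(u,v).
$$

For $\sigma_r\le n<\sigma_{r+1}$ and $r\ge1$,

$$
\frac{C_{\sigma_r}(u,v)}{\sigma_{r+1}}\le\frac{C_n(u,v)}n\le\frac{C_{\sigma_{r+1}}(u,v)}{\sigma_r},
$$

so $C_n(u,v)/n\to e(u,v)/d$. If $u$ has limiting frequency zero, then $\sum_v e(u,v)=0$. Almost surely no excursion then visits $u$, so all visits to $u$ precede $\sigma_0$.

If there is a single recurrent class, the same $w$ is reached almost surely from every initial state. The limit $e(u,v)/d$ is then the same for all initial distributions. Start the chain from any stationary distribution $\pi$, which exists because $\mathcal Z$ is finite. Then $C_n(u,v)/n$ has mean $\pi(u)K(u,v)$ for every $n$, and bounded convergence gives $e(u,v)/d=\pi(u)K(u,v)$. Summing over $v$ shows that $\pi$ is unique. ∎
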